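# Denoising the noise: optimal back-projections for generalized projected gradient descent with Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a vector close to a low-dimensional model from $m$ Gaussian measurements. The noise does not depend on the measurement matrix and belongs to an arbitrary set $\mathcal E\subset\mathbb R^m$. It may have unbounded energy and any dependence between its coordinates. Let $J_{\mathcal E}(\tau)$ be $m$ minus the normalized minimax risk of denoising $\mathcal E$ at Gaussian noise level $\tau$. Let $d\ge\log(3m)$ bound the squared Gaussian width of the normalized secant set of the model. We show that, up to absolute constants, $J_{\mathcal E}$ acts as the number of usable measurements. If $J_{\mathcal E}\gtrsim d$ at all scales between the initial error and the target accuracy, then generalized projected gradient descent (GPGD) with a suitable nonlinear back-projection reaches this accuracy at a linear rate. If $J_{\mathcal E}\ll d$ at one of these scales, every algorithm needs exponentially many projections on some model, provided the ambient dimension satisfies $N\ge4m$ and $\log N\lesssim d\le N$. For star-shaped $\mathcal E$, additional white noise of level $\sigma$ and $J_{\mathcal E}(\sigma)\gtrsim d$, GPGD has error $O(\sigma\sqrt{d/J_{\mathcal E}(\sigma)})$. This is optimal among all decoders for sparse and low-rank models of dimension $d$. The general back-projection comes from a minimax argument and need not be efficiently computable. We give explicit ones for Lipschitz denoisers and for $p\times p$ matrix noise of any rank up to $p-C\sqrt d$.

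## 1 Introduction

We wish to estimate $\hat x\in\mathbb R^N$, known to be close to a low-dimensional model $\Sigma$, from

$$y=A\hat x+e+\sigma\zeta. \tag{1}$$

Throughout, $A\in\mathbb R^{m\times N}$ and $\zeta\in\mathbb R^m$ have independent $\mathcal N(0,1)$ entries, and $\sigma\geq0$. The signal $\hat x$ and the structured noise $e$ are fixed independently of $(A,\zeta)$. All we know about $e$ is that it lies in a *noise model* $\mathcal E\subset\mathbb R^m$, such as a ball, a set of outlier patterns or a set of low-rank interferences.

GPGD alternates a projection onto $\Sigma$ with a back-projection of the residual. Joundi, Traonmilin and Aujol [1] replace the usual back-projection $A^T$ by a linear map $L$, and obtain a noise term proportional to $\|Le\|_2$. For $s$ outliers at known positions, one can arrange that $Le=0$, at the price of keeping only $m-s$ measurements. They leave open how to choose the back-projection automatically for other structured noises, and what guarantees result.

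Two obstacles appear. If $\mathcal E$ is a cone that spans $\mathbb R^m$, then $\|Le\|_2$ is unbounded on $\mathcal E$ for every $L\neq0$. One may instead treat $(\hat x,e)$ as an element of $\Sigma\times\mathcal E$, as in [1, Appendix E]. But the restricted isometry property on this product fails whenever $\mathcal E-\mathcal E=\mathbb R^m$, for instance for matrix noise of half the maximal rank.

In this article we identify what replaces $m-s$ for every noise model. It is

$$J_{\mathcal E}(\tau)=m-\frac1{\tau^2}\inf_D\ \sup_{e\in\mathcal E}\ \mathbb E\|D(e+\tau g)-e\|_2^2,\qquad g\sim\mathcal N(0,I_m). \tag{2}$$

The reason is that, for a fixed $x$, the residual $y-Ax$ equals $e$ plus white Gaussian noise. A denoiser *of the noise model* extracts the Gaussian part, which carries the information on $\hat x-x$. The difficulty is that the iterates depend on $A$, whereas (2) only concerns the average behavior of a denoiser on which no regularity is imposed.

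### 1.1 Contributions

In Section 3, we prove stable and robust recovery for GPGD with arbitrary measurable back-projections and approximate orthogonal projections. A random probe selects the back-projection and the step size, and the step size bounds the error. All measurements are reused at each iteration.

In Section 4, we show that every noise model has a back-projection whose quality is governed by $J_{\mathcal E}$. This yields our main result, Theorem 4.2: linear recovery down to any scale above which $J_{\mathcal E}\gtrsim d$. The algorithm adapts automatically among $\exp(d)$ candidate noise models.

In Section 5, we prove two converses. The first applies to all decoders. It shows that our stability constant has the optimal order for star-shaped noise models and the usual signal models. The second applies to algorithms that access $\Sigma$ through its projection. It shows that the condition $J_{\mathcal E}\gtrsim d$ is necessary in the worst case over $\Sigma$, when $N\ge4m$ and $\log N\lesssim d\le N$.

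In Section 6, we give explicit back-projections. One of them removes $p\times p$ matrix noise of unknown rank $p-q$ and arbitrary energy as soon as $q^2\gtrsim d$.

### 1.2 Related work

The GPGD framework is developed in [2, 1] for deterministic operators, under a restricted isometry condition and a restricted Lipschitz condition. Our hypotheses differ: we require Gaussian measurements and nearly orthogonal projections, and allow any noise model. Sharp rates for Gaussian measurements with the back-projection $A^T$ are given in [3].

Corrupted sensing and convex demixing [4, 5] treat noise whose structure is promoted by a convex penalty, under conditions involving descent cones. Learned noise models are used in [6]. A link between minimax denoising *of the signal* and recovery thresholds was put forward in [7]. Approximate message passing allows nonlinear functions of the residual [8] and non-separable denoisers [9]. The analyses in these two works are asymptotic and assume Lipschitz nonlinearities.

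Least Fisher information goes back to Huber [10], and its relation to denoising risk to Brown [11]. Smoothed Fisher information appears in finite-sample location estimation in [12]. For regression, adaptation to noise with independent coordinates is studied in [13, 14], and oblivious outliers in [15, 16]. These works describe the noise coordinate by coordinate. To our knowledge, no characterization was available for a general subset of $\mathbb R^m$.

We borrow several techniques. The probe is a variant of the Monte Carlo divergence estimate of [17], used for message passing in [18]. Lemma A.2 is Schechtman's argument [19], applied to a distance function. Lemma B.2 is in the spirit of the Wasserstein continuity of entropy [20].

## 2 Notations, definitions and previous results

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball and $\gamma$ for the standard Gaussian measure. Unless stated otherwise, $g$ has law $\gamma$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The Gaussian width of a set $U$ is $w(U)=\mathbb E\sup_{u\in U}|\langle g,u\rangle|$.

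The model $\Sigma\subset\mathbb R^N$ is closed and has at least two points. Its normalized secant set is $S=\{(x-x')/\|x-x'\|:x\ne x'\in\Sigma\}$, and $\|z\|_S=\sup_{v\in S}|\langle v,z\rangle|$. We fix

$$d\ge\max\{w(S)^2,\ \log(3m)\}.$$

If $P_\Sigma^\perp(z)$ is a nearest point to $z$ in $\Sigma$ and $x\in\Sigma$, then $\|P_\Sigma^\perp(z)-x\|^2\le2\langle P_\Sigma^\perp(z)-x,z-x\rangle$. Hence

$$\|P_\Sigma^\perp(z)-x\|\le2\|z-x\|_S. \tag{3}$$

We use a Borel map $P$ with $\|P(z)-P_\Sigma^\perp(z)\|\le\eta$ for all $z$. Model error and projection error are gathered in

$$\varepsilon=\operatorname{dist}(\hat x,\Sigma)+\eta\max\{1,\sqrt{N/d}\}.$$

**Definition 2.1 (Usable measurements).** For a law $\nu$ on $\mathbb R^m$ and $(e,g)\sim\nu\otimes\gamma$, let

$$J_\nu(\tau)=\mathbb E\big\|\mathbb E[g\mid e+\tau g]\big\|^2 .$$

For nonempty $\mathcal E\subset\mathbb R^m$, let $J_{\mathcal E}(\tau)$ be the infimum of $J_\nu(\tau)$ over finitely supported laws $\nu$ on $\mathcal E$.

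The Bayes denoising risk of $\nu$ is $\tau^2(m-J_\nu(\tau))$. The minimax theorem of decision theory [21] therefore identifies this definition with (2). Our proofs work with Definition 2.1.

For a random vector $W$ with density $f$, let $\mathrm{FI}(W)=\mathbb E\|\nabla\log f(W)\|^2$. Tweedie's formula gives $J_\nu(\tau)=\tau^2\mathrm{FI}(e+\tau g)$. Convolution decreases Fisher information, so

$$\tau\mapsto J_{\mathcal E}(\tau)/\tau^2\quad\text{is nonincreasing.} \tag{4}$$

Also $J_{\mathcal E}(\tau)=J_{\mathcal E/\tau}(1)$. Thus $J_{\mathcal E}$ is nondecreasing if $\mathcal E$ is star-shaped about $0$, and constant if $\mathcal E$ is a cone. For a subspace of dimension $s$ it equals $m-s$.

**Definition 2.2 (Rule, strength).** A *rule* is a Borel map $\psi:\mathbb R^m\to\mathbb B\subset\mathbb R^m$. It defines the back-projection $v\mapsto A^T\psi(v)$. It has *strength* $K\geq0$ at $(e,\tau)$ if

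$$\mathbb P\big(\langle\psi(e+\tau g),g\rangle<K\big)\le\exp(-K^2).$$

Strength $K$ implies every smaller strength. We write $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information. We use the following classical facts.

* **(F1) Concentration** [22]. If $f$ is $1$-Lipschitz, then $\mathbb P(f(g)-\mathbb Ef(g)>t)\le\exp(-t^2/2)$.
* **(F2) Shifts.** For a Borel set $G$, $\gamma(G+h)\le\exp(\|h\|^2/2)\,\gamma(G)^{1/2}$. This is Cauchy–Schwarz applied to the likelihood ratio.
* **(F3) Inequalities of Talagrand and Gross** [22]. For a probability measure $\pi=f\gamma$, $\ \tfrac12W_2^2(\pi,\gamma)\le\mathrm{KL}(\pi\|\gamma)\le\tfrac12\int\|\nabla\log f\|^2d\pi$. In particular, the mean of $\pi$ has squared norm at most $2\,\mathrm{KL}(\pi\|\gamma)$.
* **(F4) Majorizing measures** [23]. A bounded set $U\subset\mathbb R^N$ has subsets $U_j$ with $|U_j|\le2^{2^j}$ and $\sup_{u\in U}\sum_{j\ge0}2^{j/2}\operatorname{dist}(u,U_j)\le Cw(U)$.
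* **(F5) Minimax** [24]. For finitely many real convex lower semicontinuous functions $\Phi_i$ on a compact convex set, $\min_\psi\max_i\Phi_i(\psi)=\max_\nu\min_\psi\sum_i\nu_i\Phi_i(\psi)$, where $\nu$ ranges over probability vectors.

## 3 Stable and robust linear recovery with GPGD with nonlinear back-projections

The algorithm receives $d$, a point $x_0\in\Sigma$, a radius $\rho\ge\|x_0-\hat x\|$ with $\rho>0$, and nonempty finite families of rules $\mathcal F_0,\dots,\mathcal F_{T-1}$ fixed in advance. Put $s_n=2^{-n}\rho$. Step $n$ draws a fresh *probe* $\xi_n\sim\mathcal N(0,I_m)$ and computes

$$
\begin{aligned}
v_n&=y-Ax_n+s_n\xi_n, &\qquad \kappa_n&=\max_{\psi\in\mathcal F_n}\langle\psi(v_n),\xi_n\rangle,\\
\mu_n&=s_n/\kappa_n, & x_{n+1}&=P\big(x_n+\mu_nA^T\psi_n(v_n)\big),
\end{aligned}\tag{5}
$$

where $\psi_n$ attains the maximum. In words, we hide a known Gaussian vector in the residual and use the rule that recovers it best.

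The step is *accepted* if $\kappa_n\ge C_0\sqrt d$ and $\|x_{n+1}-x_n\|\le2s_n$. Otherwise it is discarded and the algorithm stops. The output $x^\star$ is the accepted iterate $x_{n+1}$ with the smallest $\mu_n$, or $x_0$ if there is none.

The level of the Gaussian part of $v_n$ is unknown, so we use the grid

$$\Gamma_n=\big\{s_n\sqrt{1+j^2/m}:\ j=0,\dots,\lfloor\sqrt{2m}\rfloor\big\}\subset[s_n,2s_n].$$

It has at most $3m\le\exp(d)$ points.

**Theorem 3.1.** *There are absolute constants $C_0,C$ with the following property. Let $\hat x$ and $e$ be arbitrary, and suppose $|\mathcal F_n|\le\exp(2d)$ for all $n$. Let $K_n\ge0$ be numbers such that, for each $\tau\in\Gamma_n$, some rule of $\mathcal F_n$ has strength $K_n$ at $(e,\tau)$. Then the following hold with probability at least $1-T\exp(-d)$.*

*(i) Every accepted step satisfies*

$$\|x_{n+1}-\hat x\|\le\tfrac14C_0\,\mu_n\sqrt d+60\varepsilon\le2^{-n-2}\rho+60\varepsilon .$$

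*(ii) Let $0<r\le\rho$, $r\geq\sigma$ and $n_r=\lfloor\log_2(\rho/r)\rfloor<T$. If $K_n\ge C\sqrt d$ for all $n\le n_r$, then*

$$\|x^\star-\hat x\|\le C\,\frac{r\sqrt d}{K_{n_r}}+C\varepsilon .$$

The proof is in Appendix A. Since $K_n=0$ is always admissible, part (i) requires nothing of the noise or of the rules. A poorly matched rule may stop the algorithm early, but the accepted steps still obey the bound. The algorithm does not need to know $\sigma$, $r$ or $\varepsilon$.

## 4 Back-projections adapted to an arbitrary noise model

Theorem 3.1 asks for rules that fail with exponentially small probability. The quantity $J_{\mathcal E}$ only measures a mean squared error. The next theorem passes from one to the other, at the cost of doubling the noise level.

**Theorem 4.1.** *Let $\mathcal E\subset\mathbb R^m$ be nonempty and let $\tau>0$ satisfy $J_{\mathcal E}(2\tau)\ge400$. There is a single rule that has strength $\sqrt{J_{\mathcal E}(2\tau)}/20$ at $(e,\tau)$ for every $e\in\mathcal E$.*

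The proof is in Appendix B. If no such rule existed, duality would give a moderately tilted law of $(e,g)$ under which $g$ is hard to predict from $e+\tau g$. After adding more Gaussian noise, the tilt can be removed by transport. This leaves a prior on $\mathcal E$ that contradicts the definition of $J_{\mathcal E}(2\tau)$.

We can now state our main result.

**Theorem 4.2.** *Fix $\rho$, $T$ and a collection of at most $\exp(d)$ noise models. There are families $\mathcal F_n$, depending only on these data, with the following property. Let $\mathcal E$ be any model of the collection and let $e\in\mathcal E$. Let $0<r\le\rho$ satisfy $r\ge\sigma$, $T>\log_2(\rho/r)$ and*

$$J_{\mathcal E}(\tau)\ge Cd\qquad\text{for all }\tau\in[r,8\rho]. \tag{6}$$

*Then, with probability at least $1-T\exp(-d)$, the output of (5) satisfies*

$$\|x^\star-\hat x\|\le C\,r\sqrt{\frac d{J_{\mathcal E}(8r)}}+C\varepsilon . \tag{7}$$

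*In particular, if $\mathcal E$ is star-shaped, $0<\sigma\le\rho$, $T>\log_2(\rho/\sigma)$ and $J_{\mathcal E}(\sigma)\ge Cd$, then with the same probability*

$$\|x^\star-\hat x\|\le C\,\sigma\sqrt{\frac d{J_{\mathcal E}(\sigma)}}+C\varepsilon . \tag{8}$$

*Proof.* For each model of the collection and each $\tau\in\Gamma_n$, put in $\mathcal F_n$ the rule of Theorem 4.1, or the zero rule if that theorem does not apply. Then $|\mathcal F_n|\le\exp(2d)$.

For $n\le n_r$ and $\tau\in\Gamma_n$ we have $2\tau\in[r,8\rho]$. By (6), Theorem 3.1(ii) applies with $K_n=\min_{\tau\in\Gamma_n}\sqrt{J_{\mathcal E}(2\tau)}/20$. For $\tau\in\Gamma_{n_r}$ we have $2r\le2\tau\le8r$, so (4) gives $J_{\mathcal E}(2\tau)\ge J_{\mathcal E}(8r)/16$. This proves (7). For (8), take $r=\sigma$ and use that $J_{\mathcal E}$ is nondecreasing. ∎

For $s$ outliers at known positions, (6) reads $m-s\ge Cd$, which is the trade-off described in [1]. For the ball of radius $b\sqrt m$, linear shrinkage gives $J_{\mathcal E}(\tau)\ge m\tau^2/(\tau^2+b^2)$. When $m\ge Cd$ and $\sigma=0$, we recover the familiar noise term of order $b\sqrt{d/m}$.

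The independence of $e$ from $A$ cannot be dropped. If $\mathcal E-\mathcal E=\mathbb R^m$ and $e$ may depend on $A$, any two signals can produce the same observation. Section 6 gives such a model for which stable recovery nevertheless holds in our setting.

## 5 Trade-offs between stability and identifiability: lower bounds

Our first converse places no restriction on the decoder, which may know $\Sigma$, $\mathcal E$ and $\sigma$.

**Theorem 5.1.** *Let $\Sigma$ be a cone containing at least $\exp(d')$ unit vectors at mutual distances at least $1/2$, where $d'\ge3$. Let $\sigma>0$ and $J_{\mathcal E}(\sigma)>0$. For every decoder $\tilde x(A,y)$ there are $\hat x\in\Sigma$ and $e\in\mathcal E$ such that, with probability at least $1/2$,*

$$\|\tilde x-\hat x\|\ge\frac\sigma8\sqrt{\frac{d'}{J_{\mathcal E}(\sigma)}}=\frac{\|\hat x\|}{4} .$$

For subspaces, sparse vectors and low-rank matrices, the standard packing bounds give $d'\asymp w(S)^2$. For these models, when $w(S)^2\gtrsim\log(3m)$, the noise term in (8) is therefore minimax optimal up to an absolute constant. This holds for every star-shaped noise model with $J_{\mathcal E}(\sigma)\ge Cd$.

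The second converse concerns condition (6). A *projection algorithm* is a possibly randomized procedure that knows $A$, $y$, $\mathcal E$ and all numerical parameters. It has unlimited computing power, but it learns about $\Sigma$ only through adaptive calls to $P_\Sigma^\perp$. Algorithm (5) with $\eta=0$ and $x_0=0$ is an example.

**Theorem 5.2.** *Let $N\ge4m$, $C\log N\le d\le N$ and $\sigma=0$. Suppose that $J_{\mathcal E}(\tau)\le cd$ for some $\tau>0$. For every projection algorithm making at most $\exp(cd)$ calls, there are*

* *a finite union of subspaces $\Sigma$ with $w(S)^2\le d$,*
* *a signal $\hat x\in\Sigma$ with $\|\hat x\|\le12\tau$, and a noise $e\in\mathcal E$,*

*for which the error is at least $\tau$ with probability at least $3/4$.*

Both proofs are in Appendix C. In the range of Theorem 5.2, we obtain a dichotomy for every noise model, up to absolute constants in $d$, $r$ and $\rho$. Suppose that $\log_2(\rho/r)$ is small compared with $\exp(d)$. If $J_{\mathcal E}$ stays above $d$ on $[r,\rho]$, then $O(1+\log(\rho/r))$ projections reduce the error from $\rho$ to $r$ on every model of dimension $d$. Otherwise, exponentially many projections are needed on some model.

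## 6 Explicit back-projections

Theorem 4.1 is not constructive. We give two cases in which a strong rule can be written down, with proofs in Appendix D. We set $0/0=0$.

The first case covers a Lipschitz denoiser, for instance one trained on examples of the noise. It only has to improve on the identity by a fixed fraction, and it need not be idempotent.

**Lemma 6.1.** *Let $D$ be $\Lambda$-Lipschitz, with $\mathbb E\|D(e+\tau g)-e\|^2\le(1-a)m\tau^2$ for some $a\in(0,1]$. If $K=a\sqrt m/(20(1+\Lambda))\ge1$, then the rule $v\mapsto(v-D(v))/\|v-D(v)\|$ has strength $K$ at $(e,\tau)$.*

In the second case, the noise may occupy almost all the degrees of freedom. Let $m=p^2$ and identify $\mathbb R^m$ with the $p\times p$ matrices, equipped with the Frobenius norm.

**Lemma 6.2.** *Let $q\ge C$ be an integer and suppose $\operatorname{rank}(e)\le p-q$. The rule obtained by normalizing*

$$V\mapsto V\big(V^TV+\tfrac q2\tau^2I\big)^{-1} \tag{9}$$

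*has strength $q/24$ at $(e,\tau)$. Moreover, $\mathcal E=\{e:\operatorname{rank}(e)\le p-q\}$ satisfies $J_{\mathcal E}\le q^2$.*

**Corollary 6.1.** *Let $\mathcal F_n$ consist of the rules (9) for all $q\le p$ and $\tau\in\Gamma_n$. Let $e$ be any matrix of rank $p-q$, where $q\ge C\sqrt d$ is unknown. If $0<r\le\rho$, $r\ge\sigma$ and $T>\log_2(\rho/r)$, then with probability at least $1-T\exp(-d)$,*

$$\|x^\star-\hat x\|\le Cr\sqrt d/q+C\varepsilon .$$

*Proof.* We have $|\mathcal F_n|\le3mp\le\exp(2d)$. Apply Theorem 3.1(ii) with $K_n=q/24$. ∎

Each iteration takes polynomial time and one call to $P$. Since $J_{\mathcal E}\le q^2$, the error $\sigma\sqrt d/q$ and the condition $q\gtrsim\sqrt d$ are optimal in the senses of Theorems 5.1 and 5.2.

## 7 Conclusion

For Gaussian measurements and noise independent of the operator, the cost of a noise model is determined by its minimax denoising risk. GPGD with a nonlinear back-projection makes use of the remaining $J_{\mathcal E}$ measurements, up to a constant factor, and a random probe selects this back-projection from the data.

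Our constants are not sharp. It remains open to determine them, to decide when the rule of Theorem 4.1 can be learned efficiently, and to treat structured operators such as blurs and masks.

## A Proof of Theorem 3.1

We first record generic chaining in a form that only uses large deviations.

**Lemma A.1.** *Let $(X_u)_{u\in\mathbb R^N}$ be a continuous process with $X_0=0$, and let $t_0\ge1$. Suppose that $\mathbb P(|X_u-X_{u'}|>t\|u-u'\|)\le\exp(-t^2)$ for all $u,u'$ and all $t\ge t_0$. Then, for $U\subset\mathbb B$ and $t\ge t_0$, we have $\sup_{u\in U}|X_u|\le C(w(U)+t)$ with probability at least $1-\exp(-t^2)$.*

*Proof.* Take the sets $U_j$ of (F4), and let $j_0$ be the least integer with $2^{j_0}\ge t^2$. For $j\ge j_0$, let $\pi_j(u)$ be a nearest point to $u$ in $U_j$. Put $\pi_{j_0-1}(u)=0$. At level $j$ there are at most $2^{2^{j+1}}$ pairs $(\pi_j(u),\pi_{j-1}(u))$. Hence, except with probability $\sum_{j\ge j_0}2^{2^{j+1}}\exp(-4\cdot2^j)\le\exp(-t^2)$,

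$$|X_{\pi_j(u)}-X_{\pi_{j-1}(u)}|\le2\cdot2^{j/2}\|\pi_j(u)-\pi_{j-1}(u)\|\quad\text{for all }u\in U,\ j\ge j_0 .$$

The term $j=j_0$ is at most $2\sqrt2\,t$. The others sum to at most $Cw(U)$ by (F4). ∎

The next lemma says that all the vectors $Au$ are simultaneously close to typical Gaussian vectors, whatever the meaning of "typical".

**Lemma A.2.** *Let $U\subset\mathbb B$, let $G\subset\mathbb R^m$ be a Borel set with $\gamma(G)\ge1/2$, and let $t\ge1$. With probability at least $1-\exp(-t^2)$,*

$$\operatorname{dist}(Au,\|u\|G)\le C(w(U)+t)\qquad\text{for all }u\in U .$$

*Proof.* Let $f=\operatorname{dist}(\cdot,G)$. Since $f$ vanishes with probability at least $1/2$, (F1) gives $\mathbb Ef(g)\le2$. For a unit vector $\bar u$, put $Y_{\bar u}=f(A\bar u)-\mathbb Ef(g)$. By (F1), this variable has sub-Gaussian tails with parameter $1$.

Let $\bar u,\bar u'$ be unit vectors. The vectors $a=(\bar u+\bar u')/2$ and $b=(\bar u-\bar u')/2$ are orthogonal, so $Aa$ and $Ab$ are independent. Given $Aa$, the difference

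$$Y_{\bar u}-Y_{\bar u'}=f(Aa+Ab)-f(Aa-Ab)$$

is an odd $2$-Lipschitz function of $Ab$. It is therefore centered, with sub-Gaussian tails of parameter $\|\bar u-\bar u'\|$.

Put $X_u=\|u\|Y_{\bar u}$, where $\bar u=u/\|u\|$, and $X_0=0$. For $\|u\|\ge\|u'\|>0$,

$$X_u-X_{u'}=(\|u\|-\|u'\|)Y_{\bar u}+\|u'\|(Y_{\bar u}-Y_{\bar u'}),\qquad \|u'\|\,\|\bar u-\bar u'\|\le\|u-u'\| .$$

Thus Lemma A.1 applies to $X/C$ with $t_0=1$. Finally, $\operatorname{dist}(Au,\|u\|G)\le X_u+2$. ∎

The probe absorbs the remaining distance. This lets us treat a data-dependent $u$ as if it were fixed. Let $\mathcal B=(m^{-1/2}\mathbb Z)\cap[0,2]$, and let $\beta(u)$ be $\|u\|$ rounded down to $\mathcal B$.

**Lemma A.3.** *There is an absolute constant $L\geq1$ with the following property. Let $U\subset2\mathbb B$ and $t\ge\max\{w(U),\sqrt{\log(3m)}\}$. For $\beta\in\mathcal B$, let $F_\beta(z,\xi)$ be a Borel function on $\mathbb R^m\times\mathbb R^m$ that is $1$-Lipschitz in $\xi$. Suppose that, for independent standard Gaussian vectors $g,\xi$,*

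$$\mathbb P\big(F_\beta(\beta g+\xi,\xi)>0\big)\le\exp(-L^2t^2)\qquad\text{for all }\beta\in\mathcal B. \tag{10}$$

*Let $u\in U$ and $h_0\in3t\mathbb B$ be random vectors, possibly depending on $A$. Let $\xi\sim\gamma$ be independent of $(A,u,h_0)$. Then*

$$\mathbb P\big(F_{\beta(u)}(Au+h_0+\xi,\xi)>Lt\big)\le\exp(-t^2).$$

*Proof.* Let $\varphi(g)=\sum_{\beta\in\mathcal B}\mathbb P_\xi(F_\beta(\beta g+\xi,\xi)>0)$. We have $|\mathcal B|\le3m\le\exp(t^2)$. By Markov's inequality, applied twice, the set

$$G=\{g:\ \varphi(g)\le4\exp(t^2-L^2t^2),\ \ \|g\|\le2\sqrt m\}$$

has measure at least $1/2$. Apply Lemma A.2 to $U/2$, with $2t$ in place of $t$. Except with probability $\exp(-4t^2)$, we can write

$$Au+h_0=\beta(u)\,g+h,\qquad g\in G,\quad\|h\|\le C't .$$

Rounding $\|u\|$ contributes at most $2$ to $\|h\|$, and $C'$ does not depend on $L$.

Condition on such a value of $(A,u,h_0)$ and write $\beta=\beta(u)$. Then

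$$F_\beta(Au+h_0+\xi,\xi)\le F_\beta\big(\beta g+(\xi+h),\,\xi+h\big)+C't .$$

By (F2), the first term on the right is positive with probability at most $\exp(C'^2t^2/2)\,\varphi(g)^{1/2}$. For $L\ge C'$ large enough, this is at most $\exp(-4t^2)$. The two failure probabilities sum to less than $\exp(-t^2)$. ∎

We deduce that the back-projection of the residual points along the error, with a gain that is measured by the probe.

**Lemma A.4.** *Let $\psi$ be a rule and $U\subset\mathbb B$. Let $u\in U$ be random, and let $\xi\sim\gamma$ be independent of $(A,u)$. Put $\phi=\psi(Au+\xi)$. For $t\ge t_0:=\max\{w(U),\sqrt{\log(3m)}\}$, with probability at least $1-\exp(-t^2)$,*

$$\|A^T\phi-\langle\phi,\xi\rangle u\|_S\le C(w(S)+t).$$

*Proof.* The left side is $\sup_{v\in S}|Z_v|$, where $Z_v=\langle\phi,\,Av-\langle u,v\rangle\xi\rangle$ is linear in $v$.

Fix any unit vector $v\in\mathbb R^N$. Let $b=Av$ and $u'=u-\langle u,v\rangle v$. The restriction of $A$ to $v^\perp$ is a standard Gaussian matrix independent of $b$. The vector $u'$ lies in the projection of $U$ onto $v^\perp$, whose width is at most $w(U)$.

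Let $\mathcal A=(m^{-1/2}\mathbb Z)\cap[-1,1]$. For a constant $L'$ to be chosen, define

$$F^b(z,\xi)=\max_{\alpha\in\mathcal A}\big|\langle\psi(\alpha b+z),\,b-\alpha\xi\rangle\big|-L't .$$

This function is $1$-Lipschitz in $\xi$. If $b,g,\xi$ are independent standard Gaussian vectors, then $b-\alpha\xi$ is independent of $\alpha b+\beta g+\xi$ and has covariance at most $2I$. Hence

$$\sum_{\beta\in\mathcal B}\mathbb P\big(F^b(\beta g+\xi,\xi)>0\big)\le2\exp(2t^2-L'^2t^2/4).$$

Take $L'$ large. By Markov's inequality, (10) holds for $F_\beta=F^b$ outside a set of values of $b$ of probability $\exp(-t^2)$. By (F1), we also have $\|b\|,\|\xi\|\le3t\sqrt m$ except with probability $2\exp(-t^2)$.

Let $\alpha\in\mathcal A$ be $\langle u,v\rangle$ rounded toward zero. Put $h_0=(\langle u,v\rangle-\alpha)b$, so that $Au+\xi=\alpha b+(Au'+h_0+\xi)$. Lemma A.3, applied conditionally on $b$, gives

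$$|Z_v|\le|\langle\phi,b-\alpha\xi\rangle|+\|\xi\|/\sqrt m\le(L+L'+3)t$$

except with probability $4\exp(-t^2)$. Replacing $t$ by $2t$ and using linearity, we obtain $\mathbb P(|Z_v-Z_{v'}|>Ct\|v-v'\|)\le\exp(-t^2)$ for all $v,v'$ and all $t\ge t_0$. Lemma A.1, applied on $S$, concludes. ∎

**Proof of Theorem 3.1.** Let $\bar x$ be a nearest point to $\hat x$ in $\Sigma$. Call $n$ *regular* if $s_n\ge12\varepsilon$. For regular $n$, define the deterministic set

$$U_n=\{0\}\cup\Big(\mathbb B\cap\Big(\frac{\hat x-\bar x}{s_n}+[0,2]\cdot S+\frac\eta{s_n}\mathbb B\Big)\Big).$$

It satisfies $w(U_n)\le1+2\sqrt d+\eta\sqrt N/s_n\le4\sqrt d$.

Let $u_n=(\hat x-x_n)/s_n$ if step $n$ is reached and $\|\hat x-x_n\|\le s_n$. Otherwise let $u_n=0$. Since $x_n$ is within $\eta$ of $\Sigma$, we have $u_n\in U_n$. In the first case,

$$v_n=e+\sigma\zeta+s_n(Au_n+\xi_n). \tag{11}$$

*Part (i).* Condition on $\zeta$. For each regular $n$ and each $\psi\in\mathcal F_n$, apply Lemma A.4 to the rule $z\mapsto\psi(e+\sigma\zeta+s_nz)$, with $t=4\sqrt d$. Except with probability $T\exp(-14d)$, every regular step that is reached with $\|\hat x-x_n\|\le s_n$ satisfies

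$$\|A^T\psi_n(v_n)-\kappa_nu_n\|_S\le C_1\sqrt d,$$

where $C_1$ is absolute. Set $C_0=8C_1$, and suppose that such a step has $\kappa_n\ge C_0\sqrt d$. Multiplying by $\mu_n$ shows that $z=x_n+\mu_nA^T\psi_n(v_n)$ satisfies $\|z-\hat x\|_S\le C_1\mu_n\sqrt d$. By (3) with $x=\bar x$,

$$\|x_{n+1}-\hat x\|\le\eta+2\|z-\bar x\|_S+\|\bar x-\hat x\|\le2C_1\mu_n\sqrt d+3\varepsilon\le s_n/2. \tag{12}$$

In particular $\|x_{n+1}-x_n\|\le2s_n$, so the step is accepted. By induction, every regular step that is reached has $\|\hat x-x_n\|\le s_n$. Such a step is accepted exactly when $\kappa_n\ge C_0\sqrt d$, and it then satisfies (12).

Let $n_1$ be the first index that is not regular, if there is one. If step $n_1$ is reached, then $\|x_{n_1}-\hat x\|\le s_{n_1}$. The later accepted moves have total length at most $4s_{n_1}$. So all iterates from $x_{n_1}$ on have error at most $5s_{n_1}<60\varepsilon$. This proves (i).

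*Part (ii).* Fix a regular $n$ with $s_n\ge\sigma$, and suppose that $K=K_n\ge\max\{100L,5C_0\}\sqrt d$. Put $\tilde A=[A,\zeta]$ and $\tilde u=(u_n,\sigma/s_n)$. Then $\|\tilde u\|\le\sqrt2$, and $\tilde u$ lies in a deterministic set of width at most $t=5\sqrt d$. Equation (11) reads $v_n=e+s_n(\tilde A\tilde u+\xi_n)$.

For $\beta\in\mathcal B$ with $\beta\le\sqrt2$, choose $\psi_\beta\in\mathcal F_n$ of strength $K$ at $(e,s_n\sqrt{1+\beta^2})$, and set

$$F_\beta(z,\xi)=K/4-\langle\psi_\beta(e+s_nz),\xi\rangle .$$

For the other values of $\beta$, set $F_\beta=-1$.

We check (10). For independent standard Gaussian vectors $g,\xi$, the vectors

$$g_1=\frac{\beta g+\xi}{\sqrt{1+\beta^2}},\qquad g_2=\frac{\beta\xi-g}{\sqrt{1+\beta^2}}$$

are independent and standard, and $\xi=(g_1+\beta g_2)/\sqrt{1+\beta^2}$. The vector $\phi=\psi_\beta(e+s_n(\beta g+\xi))$ depends only on $g_1$. Except with probability $\exp(-K^2)+\exp(-K^2/32)$, we have $\langle\phi,g_1\rangle\ge K$ and $\langle\phi,g_2\rangle\ge-K/4$. Then $\langle\phi,\xi\rangle\ge K/\sqrt3-K/4\ge K/4$. Since $K\ge20Lt$, (10) follows.

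By Lemma A.3 with $h_0=0$, if step $n$ is reached, then $\kappa_n\ge K/4-Lt\ge K/5\ge C_0\sqrt d$, outside a further event of probability $\exp(-25d)$. The step is then accepted, with $\mu_n\le5s_n/K_n$. All the exceptional events together have probability at most $T\exp(-d)$.

If $n_r$ is regular, all steps up to $n_r$ are accepted, and the smallest step size is at most $10r/K_{n_r}$. Part (i) gives the claim. Otherwise $n_1\le n_r$. If $n_1=0$, every iterate has error at most $60\varepsilon$. If $n_1\ge1$, step $n_1-1$ is accepted with $C_0\mu_{n_1-1}\sqrt d\le s_{n_1-1}<24\varepsilon$, and (i) gives $\|x^\star-\hat x\|\le66\varepsilon$. ∎

## B Proof of Theorem 4.1

**Lemma B.1.** *Let $W$ have a smooth positive density $f$, let $X$ be an independent standard Gaussian vector, and let $B$ be a matrix. Then*

$$\mathrm{MI}(X;W+BX)\le\tfrac12\|B\|_{\rm op}^2\,\mathrm{FI}(W).$$

*Proof.* Given $W+BX=z$, the density of $X$ with respect to $\gamma$ is proportional to $f(z-Bx)$. Apply the upper bound in (F3) and average over $z$. This bounds the mutual information by $\tfrac12\mathbb E\|B^T\nabla\log f(W)\|^2$. ∎

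**Lemma B.2.** *Let $(e,g)$ have any joint law $Q$ whose first marginal $\nu$ is finitely supported. Put*

$$a=\mathbb E\big\|\mathbb E[g\mid e+g]\big\|^2,\qquad b=\mathrm{KL}(Q\|\nu\otimes\gamma),$$

*and suppose $b<\infty$. Then $J_\nu(2)\le8a+40b$.*

*Proof.* Apply (F3) conditionally on each value of $e$. This gives a standard Gaussian vector $g_0$, independent of $e$, such that $h=g_0-g$ satisfies $\mathbb E\|h\|^2\le2b$. Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussian vectors, independent of $(e,g,g_0)$. Put $W=e+g+\xi_1$.

*Step 1: $W$ has small Fisher information.* If $(e,g)$ had law $\nu\otimes\gamma$, then $g-\xi_1$ would be independent of $W$, with law $\mathcal N(0,2I)$. By data processing and the chain rule, under $Q$ the conditional law of $g-\xi_1$ given $W$ has average relative entropy at most $b$ with respect to $\mathcal N(0,2I)$. By (F3),

$$\mathbb E\big\|\mathbb E[g-\xi_1\mid W]\big\|^2\le4b .$$

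Jensen's inequality gives $\mathbb E\|\mathbb E[g\mid W]\|^2\le a$. By Tweedie's formula,

$$\mathrm{FI}(W)=\mathbb E\big\|\mathbb E[\xi_1\mid W]\big\|^2\le2a+8b .$$

*Step 2: replacing $g$ by $g_0$.* Let

$$V=e+g_0+\xi_1+\xi_2+\xi_3=(W+\xi_2)+(h+\xi_3).$$

By data processing and the chain rule,

$$
\begin{aligned}
\mathrm{MI}(\xi_2;V)&\le\mathrm{MI}(\xi_2;W+\xi_2)+\mathrm{MI}(\xi_2;h+\xi_3\mid W+\xi_2)\\
&\le\mathrm{MI}(\xi_2;W+\xi_2)+\mathrm{MI}\big((\xi_2,W,h);h+\xi_3\big).
\end{aligned}
$$

The first term is at most $a+4b$, by Lemma B.1 and Step 1. The second is at most $\mathbb E\,\mathrm{KL}(\mathcal N(h,I)\|\gamma)=\tfrac12\mathbb E\|h\|^2\le b$. Hence (F3) gives $\mathbb E\|\mathbb E[\xi_2\mid V]\|^2\le2a+10b$.

Finally, $V=e+2g'$, where $g'=(g_0+\xi_1+\xi_2+\xi_3)/2$ is standard Gaussian and independent of $e$. The four summands are exchangeable given $V$, so $\mathbb E[g'\mid V]=2\,\mathbb E[\xi_2\mid V]$. Therefore $J_\nu(2)\le8a+40b$. ∎

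**Proof of Theorem 4.1.** By scaling, assume $\tau=1$. Let $K=\sqrt{J_{\mathcal E}(2)}/20\ge1$ and

$$\Phi_e(\psi)=\mathbb E\exp\big(-K\langle\psi(e+g),g\rangle\big).$$

By Markov's inequality, it suffices to find a rule with $\Phi_e(\psi)\le\exp(-2K^2)$ for all $e\in\mathcal E$.

Up to null sets, the rules form a convex weakly compact subset of $L^2(\gamma;\mathbb R^m)$. On this set, each $\Phi_e$ is convex, and it is norm continuous by dominated convergence. It is therefore weakly lower semicontinuous. By the finite intersection property and (F5), it suffices to show that every finitely supported law $\nu$ on $\mathcal E$ satisfies

$$Z:=\min_\psi\int\Phi_e(\psi)\,d\nu(e)\le\exp(-2K^2).$$

Let $Q_0=\nu\otimes\gamma$ and $v=e+g$. The function $(v,\theta)\mapsto\mathbb E_{Q_0}[\exp(-K\langle\theta,g\rangle)\mid v]$ is a finite sum of continuous functions. Choose a Borel minimizer $\psi(v)$ over $\theta\in\mathbb B$. This rule attains $Z$. Define a probability measure $Q$ and a function $M$ by

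$$\frac{dQ}{dQ_0}=\frac1Z\exp\big(-K\langle\psi(v),g\rangle\big),\qquad M(v)=\mathbb E_Q[g\mid v].$$

The first-order optimality condition says that $\psi(v)$ maximizes $\langle\theta,M(v)\rangle$ over $\mathbb B$. Thus $\langle\psi(v),M(v)\rangle=\|M(v)\|$, and

$$-\log Z=\mathrm{KL}(Q\|Q_0)+K\,\mathbb E_Q\|M(v)\| .$$

Suppose that $-\log Z\le2K^2$. Then $\mathrm{KL}(Q\|Q_0)\le2K^2$ and $\mathbb E_Q\|M(v)\|\le2K$. So the event $\Omega=\{\|M(v)\|\le4K\}$ has $Q(\Omega)\ge1/2$.

Let $Q'=Q(\cdot\mid\Omega)$, and let $\nu'$ be its first marginal, which is finitely supported on $\mathcal E$. Splitting the relative entropy over $\Omega$ and its complement gives

$$Q(\Omega)\,\mathrm{KL}(Q'\|Q_0)\le\mathrm{KL}(Q\|Q_0)+\log2 .$$

With the chain rule, we get $\mathrm{KL}(Q'\|\nu'\otimes\gamma)\le\mathrm{KL}(Q'\|Q_0)\le6K^2$. Since $\Omega$ depends only on $v$, we also have $\|\mathbb E_{Q'}[g\mid v]\|=\|M(v)\|\le4K$ almost surely under $Q'$. Lemma B.2 yields

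$$J_{\nu'}(2)\le8\cdot16K^2+40\cdot6K^2=368K^2<400K^2=J_{\mathcal E}(2).$$

This contradicts Definition 2.1. ∎

## C Proofs of the lower bounds

**Proof of Theorem 5.1.** Choose a finitely supported $\nu$ on $\mathcal E$ with $J_\nu(\sigma)\le2J_{\mathcal E}(\sigma)$, and put $a=\frac\sigma2\sqrt{d'/J_{\mathcal E}(\sigma)}$. Draw $e\sim\nu$. Independently, let $\hat x$ be $a$ times a uniformly chosen element of the packing. Then $A\hat x\sim\mathcal N(0,a^2I_m)$, and Lemma B.1 gives

$$\mathrm{MI}(\hat x;(A,y))=\mathrm{MI}(\hat x;y\mid A)\le\mathrm{MI}(A\hat x;y)\le\frac{a^2J_\nu(\sigma)}{2\sigma^2}\le\frac{d'}4 .$$

An error smaller than $a/4$ identifies $\hat x$. By Fano's inequality, the error is at least $a/4$ with probability at least $1-(d'/4+\log2)/d'\ge1/2$. The same then holds for some fixed pair $(\hat x,e)$. ∎

**Proof of Theorem 5.2.** *The models.* Let $k=\lfloor d/8\rfloor$. Split the coordinates into at most $2N/k$ blocks of size at most $k$, and let $\Sigma_0$ be the union of the corresponding coordinate subspaces. Ties between blocks are broken in a fixed order. For all $z$,

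$$\|P_{\Sigma_0}^\perp(z)\|^2\ge\frac k{2N}\|z\|^2 . \tag{13}$$

Draw $X\sim\mathcal N(0,I_N)$, and put $\hat x=6\tau X/\sqrt N$ and $\Sigma=\Sigma_0\cup\mathbb R\hat x$. The secants of $\Sigma$ lie in at most $(N+1)^2$ subspaces of dimension at most $2k$. By Gaussian concentration, $w(S)\le\sqrt{2k}+2\sqrt{\log(N+1)}\le\sqrt d$.

Independently, draw $e\sim\nu$, where $\nu$ is finitely supported on $\mathcal E$ and $J_\nu(\tau)\le2cd$.

*The observation carries little information.* Since $N\ge4m$, the singular values of $A/\sqrt N$ lie in $[1/4,2]$ except with probability $2\exp(-N/32)$. Condition on such an $A$ and on the random seed of the algorithm.

Write $X=(X'+X'')/\sqrt2$, with $X',X''$ independent standard Gaussian vectors. Let $B=6\tau A/\sqrt{2N}$. Then $y=W+BX'$ with $W=e+BX''$, and $\tau^2I\preceq BB^T\preceq72\tau^2I$. Hence $\mathrm{FI}(W)\le J_\nu(\tau)/\tau^2$, and Lemma B.1 gives

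$$\mathrm{MI}(X';y)\le72cd .$$

*The calls miss the signal.* Run the algorithm on $(A,y)$ with the projection onto $\Sigma_0$ in place of that onto $\Sigma$. Let $z_1,z_2,\dots$ be its nonzero queries and its output, if nonzero, all normalized to unit length. There are at most $\exp(cd)+1$ of them, and they are functions of $y$.

If $X'$ were independent of $y$, the event $\Omega=\{\max_i|\langle z_i,X'\rangle|\ge\sqrt k/5\}$ would have probability at most

$$2(\exp(cd)+1)\exp(-k/50)\le\exp(-k/100).$$

Here and below, $c$ is small enough and $C$ is large enough. Data processing for the indicator of $\Omega$ therefore gives

$$\mathbb P(\Omega)\le\frac{72cd+\log2}{k/100}\le\frac1{10}.$$

The vector $X^\perp=(X'-X'')/\sqrt2$ is independent of $y$. So $\max_i|\langle z_i,X^\perp\rangle|<\sqrt k/5$ except with probability $\exp(-k/100)$. Moreover, $X=\sqrt2X'-X^\perp$, and $N/2\le\|X\|^2\le4N$ except with probability exponentially small in $N$.

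With total probability at least $3/4$, we thus have $6\tau/\sqrt2\le\|\hat x\|\le12\tau$ and

$$\Big\langle z_i,\frac{\hat x}{\|\hat x\|}\Big\rangle^2<\frac{k/4}{N/2}=\frac k{2N}\qquad\text{for all }i. \tag{14}$$

By (13) and (14), every nonzero query is strictly closer to $\Sigma_0$ than to the line $\mathbb R\hat x$. By induction on the calls, the run with $P_\Sigma^\perp$ coincides with the run with $P_{\Sigma_0}^\perp$. Applying (14) to the output, the error is at least $\|\hat x\|\sqrt{1-k/(2N)}\ge3\tau$. This also holds if the output is zero. Averaging over $(\hat x,e)$ gives a fixed instance with the stated properties. ∎

## D Proofs for the explicit back-projections

**Proof of Lemma 6.1.** Let $v=e+\tau g$ and $\Psi=(v-D(v))/\tau$. The function $\|g-\Psi\|=\|D(v)-e\|/\tau$ is $\Lambda$-Lipschitz in $g$, with mean at most $(1-a/2)\sqrt m$. By (F1), except with probability $2\exp(-2K^2)\le\exp(-K^2)$,

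$$\|g\|-\|g-\Psi\|\ge(\sqrt m-1-2K)-\big((1-a/2)\sqrt m+2\Lambda K\big)\ge K .$$

On this event $\Psi\ne0$, and

$$2\langle\Psi,g\rangle=\|g\|^2-\|g-\Psi\|^2+\|\Psi\|^2\ge K^2+\|\Psi\|^2\ge2K\|\Psi\|. \qquad∎$$

**Proof of Lemma 6.2.** By scaling, assume $\tau=1$. Let $\lambda=q/2$, $V=e+g$, $H=(V^TV+\lambda I)^{-1}$ and $\Psi=VH$. Let $a_i$ be the singular values of $V$, and put $t_i=(a_i^2+\lambda)^{-1}$ and $\Theta=\operatorname{tr}H=\sum_it_i$.

*The differential of $\Psi$.* We have

$$\Psi'[X]=\lambda(VV^T+\lambda I)^{-1}XH-\Psi X^T\Psi . \tag{15}$$

In the singular bases of $V$, this reads $(\Psi'[X])_{ij}=t_it_j(\lambda X_{ij}-a_ia_jX_{ji})$. So $\Psi'$ is symmetric, with eigenvalues $t_i^2(\lambda-a_i^2)$ and, for $i<j$, $t_it_j(\lambda\pm a_ia_j)$. By Cauchy–Schwarz, $t_it_j(\lambda+a_ia_j)\le\sqrt{t_it_j}$. Consequently,

$$\|\Psi\|^2\le\Theta,\qquad\operatorname{tr}\Psi'\ge\lambda\Theta^2-\Theta,\qquad\operatorname{tr}(\Psi'^2)\le\Theta^2,\qquad\|\Psi'\|_{\rm op}\le1/\lambda . \tag{16}$$

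*A lower bound on $\Theta$.* Let $\Pi$ be the orthogonal projector onto a $q$-dimensional subspace of $\ker e$. Since $V\Pi=g\Pi$,

$$q=\operatorname{tr}\big(\Pi(V^TV+\lambda I)H\big)=\langle g,\Psi\Pi\rangle+\lambda\operatorname{tr}(\Pi H).$$

Gaussian integration by parts and (15) give

$$\mathbb E\langle g,\Psi\Pi\rangle=\mathbb E\big[\lambda\Theta\operatorname{tr}(H\Pi)-\|\Psi\Pi\|^2\big]\le\lambda\,\mathbb E\Theta^2 .$$

Hence $2\le\mathbb E\Theta^2+\mathbb E\Theta$, which forces $\mathbb E\Theta^2\ge1$.

The vector of singular values is a $1$-Lipschitz function of $V$, and $a\mapsto(a^2+\lambda)^{-1/2}$ is $(1/\lambda)$-Lipschitz. So $\sqrt\Theta$ is $(1/\lambda)$-Lipschitz. By (F1), $1\le(\mathbb E\Theta^2)^{1/4}\le\mathbb E\sqrt\Theta+C/\lambda$. For $q$ large enough, $\mathbb E\sqrt\Theta\ge0.91$, and (F1) gives

$$\mathbb P(\Theta<1/2)\le\exp(-\lambda^2/50).$$

*The strength.* Let $\epsilon=\lambda/4$. By (16), $g\mapsto g+\epsilon\Psi(e+g)$ is a diffeomorphism of $\mathbb R^m$. The change of variables formula gives

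$$\mathbb E\Big[\exp\big(-\epsilon\langle\Psi,g\rangle-\tfrac12\epsilon^2\|\Psi\|^2\big)\det(I+\epsilon\Psi')\Big]=1 .$$

We use Markov's inequality, (16), and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Except with probability $\exp(-\lambda^2/100)$,

$$\epsilon\langle\Psi,g\rangle\ge\epsilon(\lambda\Theta^2-\Theta)-\epsilon^2\Theta^2-\tfrac12\epsilon^2\Theta-\lambda^2/100 .$$

When $\Theta\ge1/2$ and $\lambda\ge23$, the right side is at least

$$\lambda^2\Theta^2\Big(\frac14-\frac1{2\lambda}-\frac1{16}-\frac1{16}-\frac1{25}\Big)\ge\frac{\lambda^2\Theta^2}{16}.$$

Then $\langle\Psi,g\rangle/\|\Psi\|\ge\lambda\Theta^{3/2}/4\ge\lambda/12=q/24$. For $q$ large enough, the total failure probability is at most $2\exp(-\lambda^2/100)\le\exp(-(q/24)^2)$.

*The bound $J_{\mathcal E}\le q^2$.* Let $e_0$ have rank exactly $p-q$. Near $e_0$, the cone $\mathcal E$ is a smooth manifold whose tangent space $\mathcal T$ has codimension $q^2$. For each $h\in\mathcal T$, we therefore have $\operatorname{dist}(se_0+h,\mathcal E)\to0$ as $s\to\infty$.

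The quantity $J_\nu$ is invariant under translations of $\nu$. For finitely supported $\nu$, it is continuous in the positions of the atoms. So for every finitely supported $\nu$ on $\mathcal T$, the value $J_\nu$ is a limit of values attained by finitely supported laws on $\mathcal E$. It follows that $J_{\mathcal E}\le J_{\mathcal T}=q^2$. ∎
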